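# The Cost of One More Curve: Minimax Limits of Modulated Prediction Bands for Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A split conformal prediction band is valid whatever point predictor and modulation function are used, so both can be chosen to make it small. We ask how close any such choice can come to the smallest possible area, when nothing is known about the law of the data except a class of curves that carries it. We allow a tolerance $\delta$ on the conditional coverage and a tolerance $\eta$ on the area.

Consider curves with two bounded derivatives in a finite-dimensional space that contains the quadratics, or the sinusoids of the running example of Diquigiovanni, Fontana and Vantini. If the dimension is at most seven, the smallest attainable common value of the two tolerances is of exact order $n^{-3/7}$. No band procedure does better, and a suitably modulated split conformal band attains this order. In every finite dimension, the exact trade-off is $\delta\asymp n^{-1/2}\eta^{-1/6}$ once $n$ exceeds an explicit power of $1/\eta$. For Hölder balls of order $\beta\le2$ we prove the lower bound $\delta\gtrsim \min\{1,n^{-1/2}\eta^{-1/(2+2\beta)}\}$, and we match it when $\log n\gtrsim\eta^{-1/\beta}$.

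*Keywords:* Conditional coverage; Conformal Prediction; Functional data; Minimax rate; Prediction band; Shallow cutting

## 1 Introduction

When the object to be predicted is a curve, uncertainty is most easily read from a band. Diquigiovanni, Fontana and Vantini (2021), hereafter DFV, showed how to build bands with finite-sample coverage from any i.i.d. functional sample. Half of the data, say, provide a point predictor and a *modulation function*, which fix the centre and the shape of the band. The other half fix its scale. DFV measure efficiency by area, and they propose a modulation function designed to be asymptotically no worse than a constant one. They do not determine how close a modulation function can come to the *best* band.

Two lines of work bear on this question. The first compares conformal sets with level sets of a smooth density (Lei, Robins and Wasserman, 2013; Ohn, 2026). Such sets are generally not bands, and functional data need not have a density.

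The second compares a learned set with the smallest member of a given family, under an arbitrary law and with a small slack in coverage (Scott and Nowak, 2006; Gao et al., 2025a,b). We adopt this point of view. Bounds in terms of VC dimension do not apply, because bands have infinite VC dimension already on a three-dimensional space of curves. One can discretize instead. For curves with two bounded derivatives, the entropy bound of Bronshtein (1976) gives $\exp(O(\eta^{-1/2}))$ bands that approximate all others to within area $\eta$, and uniform convergence then yields the rate $n^{-2/5}$. We know of no better upper bound for this problem, and of no lower bound beyond the parametric $n^{-1/2}$.

The computation of small bands and related sets is a separate problem, studied by Korpela, Puolamäki and Gionis (2014), Tatti (2021) and Gollapudi et al. (2026).

We show that neither exponent is correct in low dimension.

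1. In Section 2 we use the running example of DFV to explain the obstacle.
2. In Section 3.1 we define the optimality criterion and the classes of curves.
3. In Section 3.2 we prove a lower bound for all band procedures, and hence for all point predictors and modulation functions (Theorem 1).
4. In Section 3.3 we construct a modulation function that matches this bound up to constants, in explicit ranges of the sample size (Theorem 2). For the spaces considered, this gives the rate $n^{-3/7}$ in dimensions three to seven (Corollary 1).

Section 4 states what remains open. The proofs are in the Supplementary material.

## 2 The Cost of One More Curve

The curves in the running example of DFV lie in the span of $1$, $\cos(6\pi t)$ and $\sin(6\pi t)$, with $t\in[0,1]$. Fix a small $a>0$ and an even integer $k$, and consider

$$y_\pm(t)=\pm a\cos\frac{\pi}{2k},\qquad y_i(t)=a\cos\Big(6\pi t-\frac{\pi i}{k}\Big),\quad i=1,\dots,k. \tag{1}$$

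Each $y_i$ leaves the band $[y_-,y_+]$ on its own part of the domain. Admitting it to the band costs an area $w\asymp k^{-3}$, whichever other curves are admitted.

Suppose that $y_\pm$ are too likely to be left out, that the $y_i$ have nearly equal probabilities, and that the best band contains the more likely half of them. If the area tolerance $\eta$ is below $w$, a procedure cannot afford even one more curve than the best band. It has to find the right half, and with $n$ observations its mistakes cost about $\sqrt{k/n}$ in coverage. So a band behaves like a model with at least $\eta^{-1/3}$ parameters.

The entropy bound suggests the larger number $\eta^{-1/2}$, which is the value of $k$ at which all the $y_i$ together cost $\eta$. However, when $k\gg\eta^{-1/3}$ the spare area buys additional curves, and these compensate for the mistakes. Our upper bound shows that, in the ranges stated below, such compensation is available under every law.

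## 3 Minimax Prediction Bands

### 3.1 Bands and Their Efficiency

A band is a set $\mathcal C=\{y:y(t)\in \mathcal C(t)\ \forall t\in[0,1]\}$, where the $\mathcal C(t)$ are intervals with measurable endpoints. Its area is $\mathcal Q(\mathcal C)=\int_0^1|\mathcal C(t)|\,dt$. A *procedure* is a measurable, possibly randomized, rule that maps i.i.d. curves $Y_1,\dots,Y_n\sim P$ to a band $\mathcal C_n$. As in DFV, the random variable $P(\mathcal C_n)$ is called the *conditional coverage*.

Fix $\alpha\in(0,1)$. The procedures of DFV split the sample into $m$ training curves and $l=n-m$ calibration curves. The training curves determine functions $g$ and $s>0$, and

$$\mathcal C_n(t)=[\,g(t)-k^ss(t),\ g(t)+k^ss(t)\,]. \tag{2}$$

Here $k^s$ is the $\lceil(l+1)(1-\alpha)\rceil$th smallest of the calibration scores $\sup_t|Y_i(t)-g(t)|/s(t)$, or $+\infty$ if this rank exceeds $l$. The band is valid under every law. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the scores, also gives

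$$\mathbb P\{P(\mathcal C_n)<1-\alpha-\delta\}\le2e^{-2l\delta^2} \tag{3}$$

(see also Vovk, 2012).

Let $\mathcal Q_P^*(p)=\inf\{\mathcal Q(\mathcal C):P(\mathcal C)\ge p\}$, with $\inf\emptyset=+\infty$. We call a band **$(\delta,\eta)$-optimal** for $P$ if

$$P(\mathcal C)\ge1-\alpha-\delta\qquad\text{and}\qquad\mathcal Q(\mathcal C)\le\mathcal Q_P^*(1-\alpha+\delta)+\eta .$$

The slack in the benchmark, used also by Gao et al. (2025b), is needed because $\mathcal Q^*_P$ may jump.

Let $\Sigma_\beta$ be the following set of functions on $[0,1]$. For $0<\beta\le1$ we require $|y|\le1$ and $|y(t)-y(t')|\le|t-t'|^\beta$. For $1<\beta\le2$ we require $|y|\le1$, $|y'|\le1$ and $|y'(t)-y'(t')|\le|t-t'|^{\beta-1}$. The law $P$ is arbitrary on a known class $\mathcal F$ of one of two kinds.

* **(F)** $\beta=2$ and $\mathcal F=V\cap\Sigma_2$. Here $V$ is a linear space of continuous functions, of finite dimension $r$, that contains either $1,t,t^2$ or $1,\cos(6\pi t),\sin(6\pi t)$.
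* **(H)** $0<\beta\le2$ and $\mathcal F=\Sigma_\beta$.

The two function spaces in the simulations of DFV are of type (F), with $r=3$ and $r=13$. Throughout we write

$$\gamma=\frac1{1+\beta},\qquad D=\eta^{-\gamma},\qquad\varepsilon=\sqrt{D/n}.$$

The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,r$ and may change from line to line.

### 3.2 A Lower Bound for Every Modulation Function

**Theorem 1.** *In settings (F) and (H) there is $c>0$ with the following property. Let $n\ge1$, $0<\eta\le c$ and $0<\delta\le c\min\{1,\varepsilon\}$. For every procedure there is a law $P$ on $\mathcal F$ under which its band is $(\delta,\eta)$-optimal with probability at most $1/10$.*

The proof is given in Appendix A.1. For the bands (2), inequality (3) shows that it is the area requirement that fails. For example, take setting (F) with $l/n$ bounded away from zero. However $g$ and $s$ are chosen, there are laws $P_n$ under which, with probability at least $9/10-o(1)$,

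$$\mathcal Q(\mathcal C_n)>\mathcal Q^*_{P_n}\big(1-\alpha+cn^{-3/7}\big)+n^{-3/7}.$$

In setting (H) the same holds with $3/7$ replaced by $(1+\beta)/(3+2\beta)$, which is $2/5$ for Lipschitz curves.

**Remark 1.** The bound holds for quadratic polynomials, so further smoothness cannot remove it.

**Remark 2.** The laws in the proof are discrete, but this is not essential. In setting (F), add to each observation an independent term $\eta Z/8$, with $Z$ uniform on $\mathcal F$. The new law is still carried by $\mathcal F$, and it has a density on the span of $\mathcal F$. A band that is $(\delta,\eta/2)$-optimal for it becomes $(\delta,\eta)$-optimal for the original law when widened by $\eta/8$ on each side. The lower bound therefore carries over.

### 3.3 Reaching the Bound: the Choice of the Modulation Function

Let $0<\eta\le1$. Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal F$ in the supremum norm, and let $\pi$ send each curve to a nearest point of $\mathcal N$. A volume comparison gives $|\mathcal N|\le(3/\eta)^r$ in (F). In (H), $|\mathcal N|\le\exp(C\eta^{-1/\beta})$ (Kolmogorov and Tikhomirov, 1959).

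For nonempty $A\subseteq\mathcal N$, let $\mathcal Q(A)$ be the area between the pointwise minimum and maximum of $A$, and put

$$A^\theta=\{y\in\mathcal N:\mathcal Q(A\cup\{y\})\le\mathcal Q(A)+\theta\},\qquad\emptyset^\theta=\emptyset .$$

These are the curves that can be added one at a time at cost at most $\theta$. The cost of $y$ is the integrated distance from $y(t)$ to the envelope of $A$. Hence $A\subseteq B$ implies $A^\theta\subseteq B^\theta$.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, for all nonempty $A\subseteq\mathcal N$ and $0<\theta\le1$:*

1. *some $F\subseteq A$ with $|F|\le C_0\theta^{-\gamma}$ satisfies $A\subseteq F^\theta$;*
2. *$\mathcal Q(A^\theta)\le\mathcal Q(A)+C_0\theta^{1-\gamma}$.*

Define $\theta_0$ by $C_0\theta_0^{1-\gamma}=\eta$, and let

$$\mathcal B=\{F^{\theta_0}:F\subseteq\mathcal N,\ 1\le|F|\le C_0\theta_0^{-\gamma}\}.$$

By Lemma 1,

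$$\text{every nonempty }A\subseteq\mathcal N\text{ lies in some }B\in\mathcal B\text{ with }\mathcal Q(B)\le\mathcal Q(A)+\eta. \tag{4}$$

Take $m=\lfloor n/2\rfloor$, and let $\mu_m$ be the empirical law of the rounded training curves $\pi(Y_i)$. The construction has three steps.

1. **Select.** Let $\hat B_1$ minimize $\mathcal Q(B)$ over the $B\in\mathcal B$ with $\mu_m(B)\ge1-\alpha+\delta/2$. If there is none, put $\hat B_1=\mathcal N$.
2. **Enlarge.** Let $\hat B_2$ maximize $\mu_m(B)$ over the $B\in\mathcal B$ with $B\supseteq\hat B_1$ and $\mathcal Q(B)\le\mathcal Q(\hat B_1)+2\eta$.
3. **Calibrate.** Let $L$ and $U$ be the pointwise minimum and maximum of $\hat B_2$. Output the band (2) with $g=(U+L)/2$ and $s=(U-L)/2+\eta$.

Since $g$ and $s$ depend only on the training set, this band is valid even if $P$ is not carried by $\mathcal F$.

**Theorem 2.** *There is $C>0$ with the following property. Let $0<\eta\le1$ and $n\ge2$, and assume*

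$$n\ge\eta^{-(2\lfloor r/2\rfloor+1)/3}\ \text{ in (F)},\qquad n\ge\exp(C\eta^{-1/\beta})\ \text{ in (H)}. \tag{5}$$

*Take $\delta=C\varepsilon$. Under every law on $\mathcal F$, the band just constructed is $(\delta,8\eta)$-optimal with probability at least $1-Ce^{-D}$.*

The proof is given in Appendix A.2. For small $\eta$ in the range (5), the two theorems show that the best coverage tolerance at an area tolerance of order $\eta$ is

$$\delta\asymp n^{-1/2}\,\eta^{-1/(2+2\beta)}.$$

In setting (F), the choice $\eta=n^{-3/7}$ gives $D=n^{1/7}$ and $\varepsilon=n^{-3/7}$. It satisfies (5) when $r\le7$, which proves the following.

**Corollary 1.** *Consider setting (F) with $r\le7$. Let $\rho_n$ be the infimum of the $\rho$ for which some procedure is $(\rho,\rho)$-optimal with probability at least $1/2$ under every law on $\mathcal F$. For all large $n$,*

$$c\,n^{-3/7}\le\rho_n\le C\,n^{-3/7}.$$

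*The upper bound is attained by a band of the form (2), with probability at least $1-C\exp(-n^{1/7})$.*

**Remark 3.** The proof of Theorem 2 rests on an alternative. If a cheap enlargement of $\hat B_1$ gains much probability, the second step recovers what the first lost by overfitting. If none does, $\hat B_1$ belongs to a subfamily of $\mathcal B$ of much smaller entropy, and little was lost.

The tools are classical: sample compression (Littlestone and Warmuth, 1986), the sampling argument of Dudley (1978), chaining, and the shallow cutting lemma of Matoušek (1992). The last is the source of the exponent $\lfloor r/2\rfloor$. For $\beta=2$, Lemma 1 parallels known facts on polygonal approximation and on illumination bodies (Werner, 1994). The lower bound applies Fano's inequality to the usual paired perturbation of a discrete law.

## 4 Conclusion

The efficiency that can be gained by modulation has a limit, and for bounded curves in the space of the running example of DFV that limit is $n^{-3/7}$. In the range (5), the split conformal family loses nothing in order against arbitrary procedures under our criterion.

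Three restrictions remain. First, for $r\ge8$ and for Hölder balls we have not determined the rate with equal tolerances. For $\beta=2$ it lies between $n^{-3/7}$ and $n^{-2/5}$. Second, our modulation function uses knowledge of $\mathcal F$ and an exhaustive search, and we do not claim that it can be computed quickly. Third, Theorem 1 concerns conditional coverage. It does not bound the expected area of procedures whose conditional coverage may fluctuate widely.

## Supplementary material

### A.1 Proofs of Section 3.2

**Proof of Theorem 1.**

*Step I: the curves.* Let $J=\lceil4/(1-\alpha)\rceil$. For every even $k$ we need curves $y_-\le y_+$ and $y_1,\dots,y_k$ with three properties:

* each of these curves $y$ satisfies $2y\in\mathcal F$ and $|y|\le1/(8J)$;
* the sets $\{t:y_i(t)\notin[y_-(t),y_+(t)]\}$ are disjoint;
* the area between $y_i$ and the band $[y_-,y_+]$ is the same number $w\ge c_1k^{-1-\beta}$ for every $i$.

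The following choices work for a small constant $a>0$ that does not depend on $k$.

For sinusoids, use (1). With $x=\pi/(2k)$, we have $w=(2a/\pi)(\sin x-x\cos x)\asymp k^{-3}$.

For quadratics, take $y_-=-a$, $y_+=0$ and
$$y_i(t)=a\Big\{\frac1{4k^2}-\Big(t-\frac{i-1/2}{k}\Big)^2\Big\}.$$
Then $w=a/(6k^3)$.

In setting (H), take $y_\pm=0$ and $y_i(t)=ak^{-\beta}\psi(kt-i+1)$, where $\psi(x)=x^3(1-x)^3$ on $[0,1]$ and $\psi=0$ elsewhere. Then $w=ak^{-1-\beta}/140$.

In each case, the smallest band containing $y_\pm$ and $q$ of the $y_i$ has area $Q_0+qw$, where $Q_0=\int(y_+-y_-)$. Let $k=2K$ be the largest even integer with $c_1k^{-1-\beta}>\eta$. If the constant $c$ in the theorem is small, then

$$w>\eta,\qquad K\ge\max\{100,c_2D\},\qquad\eta<1/(8J),$$

where $c_2>0$ does not depend on $c$.

*Step II: the laws.* Put

$$\omega=\frac{\alpha(1-\alpha)}4,\qquad\tau=\frac{20\delta}\omega,\qquad b=1-\alpha+\delta-\frac{\omega(1+\tau)}2 .$$

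For small $c$ we have $\tau\le1$, and hence $0<b\le1-\alpha$. For $\sigma\in\{-1,1\}^K$, let $P_\sigma$ assign:

* mass $b/2$ to each of $y_-$ and $y_+$;
* mass $\omega(1+\tau\sigma_i)/(2K)$ to $y_{2i}$ and mass $\omega(1-\tau\sigma_i)/(2K)$ to $y_{2i-1}$, for $i\le K$;
* the remaining mass, in equal parts, to the constant curves $i/(2J)$, $i=1,\dots,J$, which we call *remote*.

Call the more likely curve of each pair *heavy* and the other *light*. The envelope of $y_\pm$ and the $K$ heavy curves has probability $1-\alpha+\delta$. So a $(\delta,\eta)$-optimal band has area at most $Q_0+Kw+\eta$, which is less than $3/(8J)$. Its probability is at least $1-\alpha-\delta$, which exceeds $3(1-\alpha)/4$.

If such a band contained a remote curve, its area would be too small to contain any other atom. Its probability would then be at most $1/J\le(1-\alpha)/4$. So it contains no remote curve. If it missed $y_-$ or $y_+$, its probability would be at most $b/2+\omega\le3(1-\alpha)/4$. So it contains both. Since $\eta<w$, it contains at most $K$ of the $y_i$.

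Suppose it misses $q$ heavy curves. Then it contains at most $q$ light ones, and its probability is at most

$$b+\frac{\omega}{2K}\big\{(K-q)(1+\tau)+q(1-\tau)\big\}=1-\alpha+\delta-\frac{20\delta q}K .$$

Hence $q\le K/10$. Set $\hat\sigma_i=1$ if the band contains $y_{2i}$, and $\hat\sigma_i=-1$ otherwise. We have shown that, for a $(\delta,\eta)$-optimal band, $\hat\sigma$ differs from $\sigma$ in at most $K/5$ coordinates.

*Step III: the information bound.* Draw $\sigma$ uniformly, and let $\bar P$ be the average of the $P_\sigma$. The mutual information $I$ between $\sigma$ and the sample satisfies

$$I\le n\max_\sigma\chi^2(P_\sigma\|\bar P)=n\omega\tau^2=\frac{400\,n\delta^2}\omega\le\frac{400\,c^2K}{c_2\omega}.$$

By Hoeffding's inequality, a Hamming ball of radius $K/5$ has uniform measure at most $e^{-0.18K}$. By Fano's inequality, $\hat\sigma$ is within distance $K/5$ of $\sigma$ with probability at most $(I+\log2)/(0.18K)$. This is at most $1/10$ for small $c$. Some $P_\sigma$ therefore has the stated property. ∎

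### A.2 Proofs of Section 3.3

**Proof of Lemma 1.** Let $h=1/\lceil4\theta^{-\gamma}\rceil$, so that $h^\beta\le\theta^{1-\gamma}$ and $\theta/h\le5\theta^{1-\gamma}$. Let $U$ be the pointwise maximum of $A$. The minimum is treated symmetrically.

*Part 1.* At each grid point $t_i=ih$, choose $y_i\in A$ with $y_i(t_i)=U(t_i)$. If $\beta\le1$, then $U-y_i\le2h^\beta$ on $[t_i,t_{i+1}]$.

If $\beta>1$, put $p_i=y_i'(t_i)$ and $e_i=U(t_{i+1})-y_i(t_{i+1})\ge0$. For $y\in A$, the function $y-y_i$ is at most $0$ at $t_i$ and at most $e_i$ at $t_{i+1}$. Between these points it exceeds its linear interpolant by at most $2h^\beta$. Thus $U-y_i\le e_i+2h^\beta$ on $[t_i,t_{i+1}]$. Taylor's formula and $y_{i+1}(t_i)\le y_i(t_i)$ give

$$e_i\le h(p_{i+1}-p_i)+2h^\beta .$$

The first term telescopes, and $|p_i|\le1$.

In both cases, therefore, $\int(U-\max_iy_i)\le6h^\beta$. Together with the curves chosen for the minimum, this gives $F\subseteq A$ with $|F|\le2(1/h+1)$ and $\mathcal Q(A)-\mathcal Q(F)\le12h^\beta$.

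While $A\setminus F^\theta$ is nonempty, add one of its elements to $F$. Each addition increases $\mathcal Q(F)$ by more than $\theta$, so there are at most $12h^\beta/\theta\le12\theta^{-\gamma}$ additions.

*Part 2.* Extend functions by reflection at $0$ and $1$, and let $\bar f(t)$ be the average of $f$ over $[t-h,t+h]$. This averaging preserves integrals over $[0,1]$.

Let $R(t)=h$ if $\beta>1$ and $t\notin[h,1-h]$, and let $R(t)=h^\beta$ otherwise. Then $\int R\le3h^\beta$, and every $y\in\Sigma_\beta$ satisfies $y\le\bar y+R$.

If $y\in A^\theta$, then $\int(y-U)_+\le\theta$, and hence $\bar y\le\bar U+\theta/h$. So all of $A^\theta$ lies below $\bar U+R+\theta/h$. The integral of this function is at most $\int U+8\theta^{1-\gamma}$. ∎

We use the following result of Matoušek (1992).

> **Shallow cutting lemma.** Given $N$ nonvertical hyperplanes in general position in $\mathbb R^r$ and $1\le\kappa\le N$, the points lying above at most $\kappa$ of them can be covered by at most $C_r(N/\kappa)^{\lfloor r/2\rfloor}$ possibly unbounded simplices, each having its interior crossed by at most $\kappa$ of the hyperplanes.

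**Lemma 2.** *In setting (F), let $B\subseteq\mathcal N$ be nonempty and let $0<\theta\le\eta/4$. Then $B^\theta$ is covered by at most $C(1+\theta^{2/3}/\eta)^{\lfloor r/2\rfloor}$ sets $A\subseteq\mathcal N$, each satisfying $\mathcal Q(B\cup A)\le\mathcal Q(B)+\eta$.*

**Proof.** Put $X=B^\theta$. To each point $(t,z)$ above the envelope of $B$, associate the half-space $\{y\in V:y(t)\ge z\}$. To each point below it, associate $\{y\in V:y(t)\le z\}$. For $A\subseteq X$, the cost $\mathcal Q(B\cup A)-\mathcal Q(B)$ is the Lebesgue measure of the set of points $(t,z)$ whose half-space meets $A$.

Let $S_1,\dots,S_T$ be the distinct nonempty traces of these half-spaces on $X$. Let $w_i$ be the measure of the points that give the trace $S_i$. The cost of $A$ is then the total weight of the traces it meets. In particular, the traces containing a given element of $X$ have total weight at most $\theta$. By Lemma 1, $W=\sum_iw_i\le C_0\theta^{2/3}$.

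Identify $V$ affinely with $\mathbb R^r$, so that an element of $B$ is the origin and $x_r\ne0$ on $X\setminus\{0\}$. All our half-spaces miss the origin. Since $X$ is finite, $S_i=\{x\in X:\langle a,x\rangle>1\}$ for all $a$ in a nonempty open set. For a large number $\Lambda$, choose $\lceil\Lambda w_i\rceil$ generic vectors $a$ from that set.

Let $N$ be the total number of vectors chosen, and let $\kappa=\lfloor\Lambda\eta/2\rfloor$. For large $\Lambda$, each $x\in X$ satisfies at most $\Lambda\theta+T\le\kappa$ of the $N$ inequalities $\langle a,x\rangle>1$, and $N/\kappa\le1+3W/\eta$. If $N\le\kappa$, then $W\le\eta$ and the single set $X$ suffices.

Otherwise, treat the regions $x_r>0$ and $x_r<0$ separately. On each, the map

$$x\mapsto(x_1,\dots,x_{r-1},-1)/|x_r|$$

turns $\langle a,x\rangle>1$ into the condition of lying above a nonvertical hyperplane. By genericity, no image point lies on a hyperplane. Apply the shallow cutting lemma, and let $A$ be the nonempty set of points of $X$ mapped into one simplex.

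A hyperplane below some point of $A$ either crosses the simplex or lies below every point of $A$. There are at most $\kappa$ hyperplanes of each kind. Each trace $S_i$ that meets $A$ accounts for at least $\Lambda w_i$ of them. So $A$ costs at most $2\kappa/\Lambda\le\eta$. The origin costs nothing and can be added to any of the sets. ∎

From now on, $\mu$ is the law of $\pi(Y)$. A family of subsets of $\mathcal N$ is *$u$-separated* if $\mu(B\triangle B')>u$ for all distinct members $B,B'$.

**Lemma 3.** *Let $u,\theta\in(0,1]$. Let $\mathcal A$ be a $u$-separated family with $\mu(B^\theta\setminus B)\le u/4$ for every $B\in\mathcal A$. Then $\log|\mathcal A|\le C\theta^{-\gamma}\log(2/u)$.*

**Proof.** Assume $|\mathcal A|\ge2$. For distinct $B,B'\in\mathcal A$, one of the sets $B\setminus B'^{\,\theta}$ and $B'\setminus B^\theta$ has measure greater than $u/4$. A sample of size $N=\lceil8u^{-1}\log|\mathcal A|\rceil$ from $\mu$ misses this set with probability at most $|\mathcal A|^{-2}$. By a union bound over pairs, some $S\subseteq\mathcal N$ with $|S|\le N$ meets all these sets.

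Let $M=\lceil C_0\theta^{-\gamma}\rceil$. By Lemma 1, for each $B\in\mathcal A$ there is $F_B\subseteq B\cap S$ with $|F_B|\le M$ and $B\cap S\subseteq F_B^\theta$. If $F_B=F_{B'}$, then $B\cap S\subseteq B'^{\,\theta}$ and $B'\cap S\subseteq B^\theta$. By the choice of $S$, this forces $B=B'$. Therefore

$$|\mathcal A|\le\sum_{i\le M}\binom Ni\le\{e(1+N/M)\}^M .$$

With $x=M^{-1}\log|\mathcal A|$, this gives $x\le1+\log(2+8x/u)$, and so $x\le C\log(2/u)$. ∎

For $B\in\mathcal B$, define the gain available to the enlargement step by

$$G(B)=\max\{\mu(B'\setminus B):B'\in\mathcal B,\ B'\supseteq B,\ \mathcal Q(B')\le\mathcal Q(B)+2\eta\}.$$

Applying (4) to $B\cup A$ shows that

$$\mathcal Q(B\cup A)\le\mathcal Q(B)+\eta\quad\Longrightarrow\quad\mu(A\setminus B)\le G(B). \tag{6}$$

Put $H=\log|\mathcal B|$ and $\mathcal B_\lambda=\{B\in\mathcal B:G(B)\le\lambda\varepsilon\}$.

**Lemma 4.** *Under (5), we have $\varepsilon\le1$ and $H\le CD\varepsilon^{-2/3}$. Moreover, for $\lambda\ge1$ and $0<u\le1$, every $u$-separated family $\mathcal A\subseteq\mathcal B_\lambda$ satisfies*

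$$\log|\mathcal A|\le CD(\lambda/u)^{2/3}.$$

**Proof.** *Setting (F).* Let $j=\lfloor r/2\rfloor\ge1$. Condition (5) says that $\varepsilon\le D^{-j}$. Since $\theta_0^{-1/3}\le CD^{3/2}$ and $\log|\mathcal N|\le C\log(2D)$,

$$H\le CD^{3/2}\log(2D)\le CD^{5/3}\le CD\varepsilon^{-2/3}.$$

For $x\ge1$, let $\theta=\eta/(4x^3)$. By Lemma 2 and (6), every $B\in\mathcal B_\lambda$ satisfies

$$\mu(B^\theta\setminus B)\le C\lambda\varepsilon(1+Dx^{-2})^j\le C_1\lambda(\varepsilon+x^{-2}),$$

for a constant $C_1\ge1$.

If $u\ge8C_1\lambda\varepsilon$, take $x=(8C_1\lambda/u)^{1/2}$. The last bound is then at most $u/4$, and Lemma 3 gives

$$\log|\mathcal A|\le CD(\lambda/u)^{1/2}\log(2/u)\le CD(\lambda/u)^{2/3}.$$

If $u<8C_1\lambda\varepsilon$, the claim follows from $\log|\mathcal A|\le H\le CD\varepsilon^{-2/3}$.

*Setting (H).* If the constant in (5) is large, then $\varepsilon\le|\mathcal N|^{-3}$. Hence $H\le|\mathcal N|\le\varepsilon^{-2/3}$. Applying (6) to singletons gives $\mu(B^\eta\setminus B)\le\lambda\varepsilon|\mathcal N|$ for $B\in\mathcal B_\lambda$.

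If $u\ge4\lambda\varepsilon|\mathcal N|$, apply Lemma 3 with $\theta=\eta$. Otherwise $\lambda/u>|\mathcal N|^2/4$, and $\log|\mathcal A|\le|\mathcal N|\le2(\lambda/u)^{1/2}$. ∎

**Lemma 5.** *Under (5), with probability at least $1-Ce^{-D}$,*

$$\mu_m(B)-\mu(B)\le\tfrac13G(B)+C\varepsilon\qquad\text{for all }B\in\mathcal B .$$

**Proof.** Note that $m\ge n/3$ and $D\ge1$. Fix $\lambda\ge1$ with $\mathcal B_\lambda\neq\emptyset$, and let $i_*\ge0$ be the least integer with $2^{-i_*}\le\varepsilon$. For $0\le i\le i_*$, let $\mathcal A_i$ be a maximal $2^{-i}$-separated subfamily of $\mathcal B_\lambda$. Put $\mathcal A_{i_*+1}=\mathcal B_\lambda$. The family $\mathcal A_0$ has one member. By Lemma 4 there is $C_2\ge1$ such that

$$\log|\mathcal A_i|\le h_i:=C_2D(2^i\lambda)^{2/3},\qquad0\le i\le i_*+1 .$$

Every $B\in\mathcal B_\lambda$ ends a chain $B_0,\dots,B_{i_*+1}=B$ with $B_i\in\mathcal A_i$ and $\mu(B_i\triangle B_{i+1})\le2^{1-i}$. At level $i$ there are at most $e^{3h_i}$ such links. By Bernstein's inequality and a union bound, with probability at least $1-e^{-h_i}$ all of them satisfy

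$$(\mu_m-\mu)(B_{i+1})-(\mu_m-\mu)(B_i)\le C\Big(\sqrt{2^{-i}h_i/n}+h_i/n\Big).$$

The bound for $i=0$ also applies to $(\mu_m-\mu)(B_0)$, with the same probability. The two kinds of terms sum to

$$\sum_i\sqrt{2^{-i}h_i/n}\le C\varepsilon\lambda^{1/3}\sum_i2^{-i/6},\qquad\sum_{i\le i_*}\frac{h_i}n\le C\varepsilon^{4/3}\lambda^{2/3}.$$

So $\mu_m-\mu\le C\varepsilon\lambda^{2/3}$ on $\mathcal B_\lambda$, except with probability at most $C\exp(-D\lambda^{2/3})$.

Take a union bound over $\lambda=1,2,4,\dots$. Each $B\in\mathcal B$ lies in $\mathcal B_\lambda$ for one of these values with $\lambda\le1+2G(B)/\varepsilon$. By Young's inequality,

$$\mu_m(B)-\mu(B)\le C\varepsilon+C\varepsilon^{1/3}G(B)^{2/3}\le\tfrac13G(B)+C\varepsilon .\qquad∎$$

**Proof of Theorem 2.** Write $\delta=C_*\varepsilon$, with $C_*$ a large constant. By (3), the coverage requirement fails with probability at most $2e^{-D}$. If $\delta>\alpha$, the area requirement is vacuous, so assume $\delta\le\alpha$. Each event used below fails with probability at most $Ce^{-D}$.

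*Step I: the selected set is small.* Write $Q^*=\mathcal Q^*_P(1-\alpha+\delta)$. Choose a band $\mathcal C^*$ with $P(\mathcal C^*)\ge1-\alpha+\delta$ and area at most $Q^*+\eta$. The set $\pi(\mathcal C^*\cap\mathcal F)$ has area at most $Q^*+3\eta$. By (4), it lies in some $B^*\in\mathcal B$ with

$$\mathcal Q(B^*)\le Q^*+4\eta,\qquad\mu(B^*)\ge1-\alpha+\delta .$$

Hoeffding's inequality gives $\mu_m(B^*)\ge\mu(B^*)-2\varepsilon\ge1-\alpha+\delta/2$. So $B^*$ is a candidate in the selection step. It follows that

$$\mu_m(\hat B_1)\ge1-\alpha+\delta/2,\qquad\mathcal Q(\hat B_2)\le Q^*+6\eta .$$

*Step II: the enlargement makes up for overfitting.* There are at most $e^{2H}$ sets $E=B'\setminus B$ with $B,B'\in\mathcal B$. By Bernstein's inequality and Lemma 4, all of them satisfy

$$|\mu_m(E)-\mu(E)|\le\tfrac12\mu(E)+C(H+D)/n\le\tfrac12\mu(E)+C\varepsilon .$$

The definition of $\hat B_2$ then gives $\mu_m(\hat B_2\setminus\hat B_1)\ge\frac12G(\hat B_1)-C\varepsilon$. A second use of the same inequality gives

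$$\mu(\hat B_2\setminus\hat B_1)\ge\tfrac13G(\hat B_1)-C\varepsilon .$$

Combine this with Lemma 5 for $\hat B_1$. The terms in $G(\hat B_1)$ cancel, and for large $C_*$,

$$\mu(\hat B_2)\ge\mu_m(\hat B_1)-C\varepsilon\ge1-\alpha+\delta/4 .$$

*Step III: calibration does not widen the band.* The band $[g-s,g+s]=[L-\eta,U+\eta]$ contains every $y\in\mathcal F$ with $\pi(y)\in\hat B_2$. It therefore has probability at least $1-\alpha+\delta/4$, and its area is at most $Q^*+8\eta$.

Condition on the training set. By Hoeffding's inequality, the fraction of calibration curves in this band is at least $1-\alpha+\delta/4-\varepsilon$. Since $2/l\le4\varepsilon$, this fraction is at least $1-\alpha+2/l$ when $C_*\ge20$. So at least $\lceil(l+1)(1-\alpha)\rceil$ calibration scores are at most $1$. Hence $k^s\le1$, and $\mathcal Q(\mathcal C_n)\le Q^*+8\eta$. ∎
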